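# Attaining the $k\log n$ bound in polynomial time, up to a constant factor, for Gaussian processes with bounded spectral range

Claude

*Autonomous unpublished manuscript*

Rissanen showed that coding or predicting $n$ observations with a $k$-parameter model costs an excess of order $k\log n$. We construct a predictive code, computable in time polynomial in $n$ and the dimension, that attains this order uniformly over stationary Gaussian ARMA and state space processes of all orders and dimensions. We assume that the spectral density lies between two known positive bounds, and the constant depends only on their ratio. The order is unknown, and the poles may be complex, repeated and arbitrarily close to the unit circle. For processes of infinite order the same code attains, up to such a constant, the best balance of approximation error and parameter cost. The code replaces the search over models by a semidefinite program.

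*Key words and phrases.* Stochastic complexity, ARMA processes, Kalman filter, prediction, semidefinite programming.

**1. Introduction.** A short description of data is useful only if it can be found. Rissanen (1986) tied the length of a description to a class of models and determined what the models must cost. With $k$ parameters, an excess of order $k\log n$ is unavoidable outside a negligible set of parameter values. This applies both to code length and to the accumulated errors of an "honest" predictor, one that uses past observations only. His leading example was the class of Gaussian ARMA processes, and for this class he left the attainment of the bound unfinished.

For a fixed process of known order, as $n\to\infty$, positive answers were given by Lai and Ying (1991) and Gerencsér (1994). Such limit theorems do not cover a process whose order or memory is large in relation to the sample. One can search a grid of parameter values instead, but the grid has size exponential in $k$. The question is whether the order $k\log n$ can be reached uniformly, and with a feasible amount of computation.

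The usual feasible method is to fit a long autoregression; see Anava et al. (2013), Tsiamis and Pappas (2023) and Qian and Zheng (2025). The last paper obtains an excess of order $\log^3 n$. The constants in these bounds grow with the memory of the optimal predictor. Rashidinejad, Jiao and Russell (2020) removed this dependence, with a polylogarithmic bound, when the poles of the predictor are real. They also showed that with complex poles no linear family of small dimension approximates all predictors. Marsden and Hazan (2026) obtain polylogarithmic errors for certain input-driven systems with complex poles. We know of no polynomial-time method that attains $k\log n$ with a constant independent of the order and the poles.

The main contribution of this paper is such a method, for stationary Gaussian vector processes whose spectral density has its eigenvalues between two known positive bounds. Its excess code length and excess squared errors are at most a constant times $k\log n$, where the constant is a polynomial in the ratio of the bounds. A lower bound shows that this order of code length cannot be improved for $k\le n^{1/3}$. No true finite-order model is needed: the general bound is the minimum, over all orders, of approximation error plus $k\log n$.

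The second contribution is the criterion behind the code. It measures order by the trace of an operator ranging over a convex set. The third is a way of adding estimation errors over time. At any single sample size, every estimator loses a logarithmic factor on some process, so that a sum of worst-case errors gives $\log^2 n$. We show that a given process can make our estimator pay this factor only a bounded number of times per unit of order.

Two restrictions should be stated at the outset. We attain the order of Rissanen's bound, but not its exact coefficient. Also, the spectral bounds, though standard in time series analysis (Berk, 1974), exclude roots exactly on the unit circle, which some of the papers above admit.

**2. The predictive code.** Let $x_t$, $t\in\mathbb Z$, be a zero-mean stationary Gaussian process in $\mathbb R^r$, with covariances $\gamma_j=Ex_{t+j}x_t^T$ and spectral density $f(\omega)=\sum_j\gamma_je^{-ij\omega}$. After a change of units, our assumption is that for a known $\kappa$,

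$$I\le f(\omega)\le\kappa I\quad\text{for almost all }\omega. \tag{2.1}$$

Then the covariance matrix $T_t$ of $t$ consecutive observations lies between $I$ and $\kappa I$. Inequalities between operators are in the semidefinite order, and $\|\cdot\|$ is the Hilbert–Schmidt norm. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

Let $\mathcal H$ be the space of square summable sequences $(v_1,v_2,\ldots)$ of vectors in $\mathbb R^r$. Let $S$ be the right shift, so that $S^*$ deletes the first term. Let $E_i$ keep the first $i$ terms and set the others to zero. An *array* is a square summable sequence $y=(y_1,y_2,\ldots)$ of $r\times r$ matrices. It has $r$ columns in $\mathcal H$, and operators act on it column by column. For $Q\ge0$ we write $\langle y,z\rangle_Q=\operatorname{tr}(y^*Qz)$ and $\|y\|_Q^2=\langle y,y\rangle_Q$.

An array $u$ has *order at most $d$* if $u_j=G_1F^{j-1}G_2$, where $F$ is a $d\times d$ matrix of spectral radius less than one. With $\gamma=(\gamma_1,\gamma_2,\ldots)$, put

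$$e_d=\inf\{\|\gamma-u\|:u\text{ has order at most }d\},\qquad k=dr+r(r+1)/2. \tag{2.2}$$

A state space process with $d$ states has $e_d=0$, and the number of parameters of that class is between $k$ and $2k$. For a scalar ARMA$(p,q)$ process we may take $d=\max(p,q)$.

The columns of an array of order $d$ lie in an $S^*$-invariant subspace of dimension at most $d$. If that subspace were known, we would project the sample covariances on it. The projection $P$ on any such subspace satisfies $P\le SPS^*+E_1$, and its trace is its dimension. We keep this inequality and drop the requirement that $P$ be a projection:

$$\mathcal P_t=\{P:\ P=E_tPE_t,\quad 0\le P\le SPS^*+E_1\}. \tag{2.3}$$

Throughout, $Q=I-P$. The last inequality in (2.3) says that $SQS^*\le Q$. Iterating it gives $Q\ge0$, and conjugating it by $S$ gives $S^*PS\le P$.

The code is revised at the times $t=4,8,16,\ldots$. At time $t$, set

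$$m=\Big\lfloor\frac{t}{2r\log t}\Big\rfloor,\qquad \lambda_t=C_0\kappa^2\,\frac{r\log t}{t},\qquad Y_j=\frac2t\sum_{s=1}^{t/2}x_{s+j}x_s^T\quad(0\le j\le m),$$

where $C_0$ is a sufficiently large absolute constant. Let $Y$ be the array $(Y_1,\ldots,Y_m,0,\ldots)$. Find $\hat P\in\mathcal P_t$ that minimizes, to within $1/t$,

$$J(P)=\|Y\|_Q^2+\lambda_t\operatorname{tr}P. \tag{2.4}$$

Put $\hat\gamma=\hat PY$. Form the symmetric block Toeplitz matrix with $t$ block rows and first block column $Y_0,\hat\gamma_1,\ldots,\hat\gamma_{t-1}$. Clip its eigenvalues to $[1,\kappa]$, and call the result $\hat T_t$.

The next block $x_{t+1},\ldots,x_{2t}$ is assigned the density $N(0,\hat T_t)$. The first four observations are assigned the standard normal density. The product of the resulting one-step conditional densities is a density $g(x^n)$ for $x^n=(x_1,\ldots,x_n)$, and these densities are compatible as $n$ varies. The conditional mean $\hat x_t$ of $x_t$ under $g$ is an honest predictor. Neither $n$ nor $d$ enters the construction.

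DISCUSSION. The criterion (2.4) has the form of a description length: a misfit, plus a charge of order $r\log t$ for each unit of order. It is, however, affine in $P$, and (2.3) consists of two linear matrix inequalities of size at most $(t+1)r$. The feasible set lies between $0$ and $I$. It contains the ball of radius $1/(4t+4)$ about the block diagonal matrix with blocks $(1-j/(t+1))I$, $j\le t$. The ellipsoid method [Grötschel, Lovász and Schrijver (1988)] therefore finds $\hat P$ in time polynomial in $t$, $r$ and the number of digits in the data and in $\kappa$. The remaining steps are standard matrix factorizations.

Other convex substitutes for order are the trace norm of a Hankel matrix [Fazel, Hindi and Boyd (2001)] and the norm of a reproducing filter [Harchaoui et al. (2015), Ostrovskii (2024)]. The filter approach estimates solutions of unknown recurrences in white noise, with additional logarithmic factors. The inequality $SQS^*\le Q$ is familiar from the spaces of de Branges and Rovnyak (1966).

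EXAMPLE 1. Let $r=1$, $\gamma_0=3/2$ and

$$\gamma_j=\tfrac14\varepsilon(1-\varepsilon)^j\cos j\omega_0,\qquad j\ge1. \tag{2.5}$$

This is white noise together with a resonance of width $\varepsilon$ at the frequency $\omega_0$. For all $0<\varepsilon<1$ and all $\omega_0$, we have $e_2=0$ and $1\le f\le2$. The memory is of order $1/\varepsilon$, and $\|\gamma\|^2$ is of order $\varepsilon$. When $\varepsilon=n^{-1/2}$, ignoring the resonance costs about $n\varepsilon=\sqrt n$, while an autoregression long enough to capture it has about $\sqrt n$ coefficients. By the next theorem, the code with $\kappa=2$ pays at most $C\log n$.

**3. Main bound.** Let $V$ be the covariance of the error in predicting $x_t$ from the infinite past with the true law known. The entropy rate is $h=\frac12\log\det(2\pi eV)$.

THEOREM 1. *Let $x$ be any zero-mean stationary Gaussian process in $\mathbb R^r$ satisfying (2.1). For all $n\ge2$ and $d\ge0$, with $e_d$ and $k$ as in (2.2), the polynomial-time code of Section 2 satisfies*

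$$E[-\log g(x^n)]\le nh+C\kappa^3\,(k\log n+ne_d^2), \tag{3.1}$$

$$\sum_{t=1}^nE|x_t-\hat x_t|^2\le n\operatorname{tr}V+C\kappa^4\,(k\log n+ne_d^2). \tag{3.2}$$

The proof is given in Appendix C.

DISCUSSION. The entropy of $x^n$ is at least $nh$, so (3.1) also bounds the Kullback–Leibler divergence of $g$ from the true density. For a scalar ARMA$(p,q)$ process satisfying (2.1), with innovation variance $\sigma^2$, (3.2) gives

$$\frac1n\sum_{t=1}^nE(x_t-\hat x_t)^2\le\sigma^2\Big(1+C\kappa^4\,\frac{p+q+1}{n}\log n\Big).$$

Apart from the factor $C\kappa^4$, this is the converse of Theorem 2 of Rissanen (1986). It holds for every $n$ and every such process, including those with cancelling or nearly cancelling poles and zeros.

The theorem also compares predictive with nonpredictive complexity when no model is true. Take any model of order at most $d$ whose spectral density $f_\theta$ satisfies (2.1), and let $D(f,f_\theta)$ be the Kullback–Leibler rate. The spectral formula for this rate, and the inequality $z-1-\log z\ge(z-1)^2/(2\kappa^2)$ for $0<z\le\kappa$, give $e_d^2\le2\kappa^4D(f,f_\theta)$. Thus, up to a factor depending only on $\kappa$, the excess code length is at most

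$$\inf_{d,\theta}\Big\{nD(f,f_\theta)+\frac k2\log n\Big\}.$$

This is the population form of the two-part criterion, the index of resolvability of Barron and Cover (1991). The code attains it without carrying out the minimization.

Rissanen's lower bound is asymptotic for fixed $k$. The following version, proved by a standard information argument, allows $k$ to grow.

THEOREM 2. *For all $n$, $r$, $d$ and every density $g$ on $\mathbb R^{nr}$, there is a zero-mean stationary Gaussian process with $I\le f\le2I$ and $e_d=0$ for which*

$$E[-\log g(x^n)]\ge nh+\frac k2\log\frac{cn}{k^2}.$$

The proof is given in Appendix C. For fixed $\kappa\ge2$, large $n$ and $k\le n^{1/3}$, the minimax excess code length is therefore of exact order $k\log n$. A restriction to polynomial time does not change this order.

**4. Accumulated estimation errors.** Theorem 1 rests on the following property of the estimates.

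THEOREM 3. *Under the assumptions of Theorem 1,*

$$\sum_{t=4,8,\ldots;\ t<n}E\|\hat T_t-T_t\|^2\le C(\kappa^2k\log n+ne_d^2). \tag{4.1}$$

The proof is given in Appendix C, after the preparations in Appendices A and B. The sum has about $\log n$ terms, but it cannot be handled by giving each term a bound free of $t$.

EXAMPLE 2. In (2.5) take $\varepsilon=(\log t)/t$, and let $\omega_0$ range over a grid in $[1,2]$ whose spacing is a large constant multiple of $\varepsilon$. For large $t$ this gives at least $\sqrt t$ processes. The squared distances between their matrices $T_t$ are at least $c\log t$. Each law of $x^t$ has divergence at most $t\|\gamma\|^2\le(\log t)/16$ from white noise of variance $3/2$. By Fano's inequality, every estimator has $E\|\hat T_t-T_t\|^2\ge c\log t$ for one of these processes, although $d=2$. The minimax errors thus add up to at least $c\log^2n$.

The gist of the proof is that the difficult process in this example changes with $t$. We attach to a given process an effective order $\psi(\lambda)$, which increases from $0$ to at most $d$ as the price $\lambda$ falls. At time $t$ the estimator pays of order $k$ for estimation. It pays the search cost $r\log t$ only in proportion to the variation of $\psi$ near $\lambda_t$. Since $\psi$ is monotone, these variations add up to a constant times $d$.

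## APPENDIX A

This appendix is deterministic. Fix $t$ and an array $u$ of order at most $d$. Its columns lie in an $S^*$-invariant subspace $K$ with $\dim K\le d$. Let $\Pi$ be the projection on $K$. For $P\in\mathcal P_t$ define

$$b(P)=\operatorname{tr}P(I-\Pi),$$

the part of the trace that is spent outside $K$.

**Effective order.** Let $\mathcal W$ be the set of operators $W\ge0$ on $K$ such that $\|S^*v\|_W\le\|v\|_W$ for all $v\in K$. Let $\nu(W)$ be the number of eigenvalues of $W$ below one. Put

$$\psi(\lambda)=\inf_{W\in\mathcal W}\{\nu(W)+\|u\|_W^2/\lambda\},\qquad \beta(\lambda)=\psi(\lambda/4)-\int_0^1\psi(4\lambda/s)\,ds.$$

The function $\psi$ is nonincreasing and does not depend on $t$. Taking $W=0$ shows that $0\le\psi\le d$.

For $t\ge4$ we have $\lambda_{2t}\le\frac34\lambda_t$. Hence, for fixed $s$, the intervals $[\lambda_t/4,\,4\lambda_t/s]$ split into $\lceil\log(16/s)/\log(4/3)\rceil$ families of nonoverlapping intervals. The variation of $\psi$ over each family is at most $d$. Integration in $s$ gives

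$$\sum_{t=4,8,\ldots}\beta(\lambda_t)\le Cd. \tag{A.1}$$

Now fix $\lambda>0$, and put

$$\tau=\frac1t\sum_{i=1}^t\|u-E_iu\|^2,\qquad L=\lambda\int_0^1\psi(4\lambda/s)\,ds,\qquad U=\lambda\psi(\lambda/4)+6\tau.$$

Thus $U-L=\lambda\beta(\lambda)+6\tau$.

LEMMA 1. (i) *Every $P\in\mathcal P_t$ satisfies $\lambda\operatorname{tr}P\Pi+\frac14\|u\|_Q^2\ge L$.*

(ii) *Some $P\in\mathcal P_t$ satisfies $\lambda\operatorname{tr}P+2\|u\|_Q^2\le U$.*

Part (ii) is an elementary relative of Hankel norm approximation; compare Adamjan, Arov and Krein (1971) and Dewilde and van der Veen (1998).

PROOF. (i) Let $Q_K$ be the compression of $Q$ to $K$. Its eigenvalues lie in $[0,1]$, and $Q_K/s\in\mathcal W$ for all $s>0$. Therefore

$$\operatorname{tr}P\Pi=\int_0^1\nu(Q_K/s)\,ds\ge\int_0^1\Big[\psi(4\lambda/s)-\frac{\|u\|_Q^2}{4\lambda}\Big]ds.$$

(ii) Take $W\in\mathcal W$, and consider the quadratic form $X(v)=|v|^2-\|v\|_W^2$ on $K$. It has $\nu=\nu(W)$ positive eigenvalues, and

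$$X(v)\le X(S^*v)+|v_1|^2. \tag{A.2}$$

Starting from $P_0=I$, we construct operators $P_1,P_2,\ldots$ on $\mathcal H$, of rank at most $\nu$, such that

$$0\le P_i\le SP_{i-1}S^*+E_1\le I,\qquad X(v)\le\|v\|_{P_i}^2\quad(v\in K). \tag{A.3}$$

The inequality for $X$ holds when $i=0$. Given $P_{i-1}$, put $\Gamma=(SP_{i-1}S^*+E_1)^{1/2}$. By (A.2), $X(v)\le|\Gamma v|^2$ on $K$. For $z\in\Gamma K$ define

$$\bar X(z)=\max\{X(v):v\in K,\ \Gamma v=z\}.$$

We are maximizing a quadratic function that is bounded above on a finite-dimensional affine space. The maximum is therefore attained, and the maximizer can be chosen linear in $z$. So $\bar X$ is a quadratic form with at most $\nu$ positive eigenvalues, and $\bar X(z)\le|z|^2$. Let $\pi$ be the orthogonal projection of $\mathcal H$ on the span of the corresponding eigenvectors. Then $X(v)\le\bar X(\Gamma v)\le|\pi\Gamma v|^2$, and $P_i=\Gamma\pi\Gamma$ satisfies (A.3).

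Now let $P=t^{-1}\sum_{i=1}^tE_iP_iE_i$. Since $S^*E_i=E_{i-1}S^*$, we have

$$E_iP_iE_i\le S(E_{i-1}P_{i-1}E_{i-1})S^*+E_1.$$

Averaging, and using $E_0=0$, shows that $P\in\mathcal P_t$. Clearly $\operatorname{tr}P\le\nu$. By (A.3), $\|u\|_{I-P_i}\le\|u\|_W$, so

$$\|u\|_Q^2=\frac1t\sum_{i=1}^t\big(\|u-E_iu\|^2+\|E_iu\|_{I-P_i}^2\big)\le3\tau+2\|u\|_W^2.$$

Hence $\lambda\operatorname{tr}P+2\|u\|_Q^2\le\lambda(\nu+4\|u\|_W^2/\lambda)+6\tau$. Take the infimum over $W$ and use the compactness of $\mathcal P_t$. □

**The effect of noise.** There is an isometry $B$ of $\mathcal H$ with

$$BS=SB,\qquad BB^*=I-\Pi.$$

This is the Beurling–Lax theorem [Lax (1959)] in the present case. Indeed, the restriction of $S$ to $K^\perp$ is a shift, and its multiplicity is $r$ because $SK^\perp$ has codimension $r+\dim K$ in $\mathcal H$.

Write $\tilde y$ for the array with terms $y_j^T$. The array $\tilde u$ also has order at most $d$. Let $\tilde\Pi$ and $\tilde B$ be the corresponding projection and isometry. Define an operator $R$ on arrays by $\widetilde{Ry}=\tilde B^*\tilde y$. It has the form $(Ry)_j=\sum_{l\ge0}y_{j+l}b_l$ for certain matrices $b_l$, and

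$$Ru=0,\qquad\|y\|^2-\|Ry\|^2=\|\tilde\Pi\tilde y\|^2. \tag{A.4}$$

Both $B^*$ and $R$ are contractions that preserve the set of arrays with $y=E_my$. For an array with finitely many nonzero terms, define

$$\|y\|_{\mathrm c}^2=\sup\Big\{\sum_{j\ge1}\frac1j\Big|\sum_{s=0}^{j-1}y_{j-s}a_s\Big|^2:\ a_s\in\mathbb R^r,\ \sum_{s\ge0}|a_s|^2\le1\Big\}.$$

LEMMA 2. *Let $P\in\mathcal P_t$.*

(i) *If $y$ has finitely many nonzero terms, then $\|y\|_P^2\le2\|\Pi y\|^2+2\|B^*y\|_{\mathrm c}^2\,b(P)$.*

(ii) *For every array $y$, $\langle u,y\rangle_Q^2\le\|u\|_Q^2\,(\|\tilde\Pi\tilde y\|^2+\|Ry\|_P^2)$.*

PROOF. (i) Put $z=B^*y$ and $P'=B^*PB$. Since $y=\Pi y+Bz$ and $P\le I$,

$$\|y\|_P^2\le2\|\Pi y\|^2+2\|z\|_{P'}^2.$$

We have $\operatorname{tr}P'=b(P)$ and $S^*P'S\le P'$. Put $\Delta=P'-S^*P'S\ge0$. As $P'$ has finite rank, $P'=\sum_{s\ge0}S^{*s}\Delta S^s$. Hence $\operatorname{tr}P'=\operatorname{tr}D\Delta$, where $D$ multiplies the $j$th term of a sequence by $j$.

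By definition, $\|z\|_{\mathrm c}$ is the norm of the operator $(a_s)\mapsto D^{-1/2}\sum_sS^sza_s$. Passing to the adjoint gives $\sum_sS^szz^*S^{*s}\le\|z\|_{\mathrm c}^2D$, as quadratic forms. It follows that

$$\|z\|_{P'}^2=\sum_s\operatorname{tr}(\Delta S^szz^*S^{*s})\le\|z\|_{\mathrm c}^2\,b(P).$$

(ii) Now put $\Delta=Q-SQS^*=E_1+SPS^*-P\ge0$. Then $\|y\|_Q^2=\sum_{s\ge0}\|z_s\|^2$, where $z_s=\Delta^{1/2}S^{*s}y$ is a matrix with $r$ columns. Replacing $y$ by $Ry$ replaces $z_s$ by $\sum_lz_{s+l}b_l$. On each row of the matrices $z_s$, viewed as a sequence in $s$, this operation is the contraction $\tilde B^*$. Thus $\|Ry\|_Q\le\|y\|_Q$, and the bilinear form

$$[y,y']=\langle y,y'\rangle_Q-\langle Ry,Ry'\rangle_Q$$

is positive semidefinite. By (A.4), $[u,y]=\langle u,y\rangle_Q$, $[u,u]=\|u\|_Q^2$, and

$$[y,y]=\|\tilde\Pi\tilde y\|^2-\|y\|_P^2+\|Ry\|_P^2.$$

Apply the Cauchy–Schwarz inequality. □

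LEMMA 3. *Let $Y=u+w+Z$, where $Z$ has finitely many nonzero terms and*

$$\|B^*Z\|_{\mathrm c}^2+\|B^*RZ\|_{\mathrm c}^2\le\lambda/32. \tag{A.5}$$

*Suppose that $\hat P$ minimizes $J(P)=\|Y\|_Q^2+\lambda\operatorname{tr}P$ over $\mathcal P_t$ to within $\delta$. Then*

$$\|\hat PY-u\|^2\le10\lambda\beta(\lambda)+60\tau+34A+8\delta,$$

*where $A=6\|w\|^2+2\|\tilde\Pi\tilde Z\|^2+4\|\Pi Z\|^2+4\|\Pi RZ\|^2$.*

PROOF. Put $N=w+Z$. Each of the three terms on the left below is a squared seminorm of $N$, bounded by $\|N\|^2$. Separating $w$ from $Z$, and using Lemma 2(i) and (A.5), we get

$$\|\tilde\Pi\tilde N\|^2+\|N\|_P^2+\|RN\|_P^2\le A+\tfrac18\lambda b(P) \tag{A.6}$$

for all $P\in\mathcal P_t$. Next,

$$\|Y\|_Q^2-\|N\|^2-\|u\|_Q^2=2\langle u,N\rangle_Q-\|N\|_P^2.$$

By Lemma 2(ii) and (A.6), the absolute value of the right side is at most

$$\tfrac12\|u\|_Q^2+2A+\tfrac14\lambda b(P). \tag{A.7}$$

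Let $P^\circ$ be the operator in Lemma 1(ii). The two parts of Lemma 1 give $\lambda b(P^\circ)\le U-L$. By (A.7),

$$J(P^\circ)-\|N\|^2\le U+2A+\tfrac14(U-L).$$

For $\hat P$, write $\operatorname{tr}\hat P=\operatorname{tr}\hat P\Pi+b(\hat P)$. Then (A.7) and Lemma 1(i) give

$$J(\hat P)-\|N\|^2\ge L+\tfrac14\|u\|_{\hat Q}^2+\tfrac34\lambda b(\hat P)-2A.$$

Comparing the two displays,

$$\tfrac14\|u\|_{\hat Q}^2+\tfrac34\lambda b(\hat P)\le\tfrac54(U-L)+4A+\delta.$$

Finally, $\hat PY-u=\hat PN-\hat Qu$. Since $\hat P^2\le\hat P$ and $\hat Q^2\le\hat Q$, (A.6) yields

$$\|\hat PY-u\|^2\le2A+\tfrac14\lambda b(\hat P)+2\|u\|_{\hat Q}^2\le10(U-L)+34A+8\delta.\qquad\square$$

## APPENDIX B

We now estimate the noise. Suppose $m\ge1$. Let $\mathcal A_m$ be the space of arrays with $y=E_my$, and let $\Xi\in\mathcal A_m$ have independent standard normal entries. Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We use four standard facts; for the first three see Vershynin (2018).

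(a) If a centered Gaussian vector has covariance at most $\sigma^2I$, the $L^p$ norm of any seminorm of it is at most $\sigma$ times that for a standard Gaussian vector.

(b) An $i\times j$ standard Gaussian matrix has operator norm at most $C(\sqrt i+\sqrt j)$ in $L^2$.

(c) Suppose $M$ seminorms of a standard Gaussian vector have means at most $\alpha$ and Lipschitz constants at most $\ell$. Then their maximum has $L^p$ norm at most $\alpha+C\ell\sqrt{p+\log M}$.

(d) By Bernstein's inequality, the supremum of the norm of a matrix polynomial of degree less than $m$ on the unit disc is at most twice its maximum at the $8m$th roots of unity.

LEMMA 4. *For $p\ge1$, $\big\|\,\|\Xi\|_{\mathrm c}\big\|_p\le C\sqrt{r(1+\log m)+p}$.*

PROOF. For $y\in\mathcal A_m$, put $y(z)=\sum_jy_jz^{j-1}$ and $a(z)=\sum_sa_sz^s$. The sum defining $\|y\|_{\mathrm c}^2$ equals $\pi^{-1}\int|y(z)a(z)|^2\,dA$, the integral being with respect to area on the unit disc.

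For an arc $I$ of normalized length $|I|$, let $\square_I$ be the set of points of the disc with argument in $I$ and modulus at least $1-|I|$. The embedding theorem of Carleson (1962) states that, for a finite measure $\mu$ on the disc,

$$\int|a|^2d\mu\le C\sum_s|a_s|^2\,\sup_I\frac{\mu(\square_I)}{|I|}.$$

Taking $d\mu=\|y(z)\|_{\mathrm{op}}^2\,dA$ gives

$$\|y\|_{\mathrm c}\le C\sup_I\Psi_I(y),\qquad\Psi_I(y)^2=\frac1{|I|}\int_{\square_I}\|y(z)\|_{\mathrm{op}}^2\,dA.$$

Parseval's identity on each circle gives $\Psi_I(y)^2\le2\pi\|y\|^2$. By (b),

$$E\Psi_I(\Xi)^2\le Cr\int_0^1\sum_{j<m}\rho^{2j}\,d\rho\le Cr(1+\log m).$$

An arc with $|I|>1/m$ is covered by two dyadic arcs of length between $|I|$ and $2|I|$. At most $Cm$ dyadic arcs occur in this way.

For $|I|\le1/m$, fact (d) bounds $\Psi_I(y)$ by a constant times the maximum of $m^{-1/2}\|y(z)\|_{\mathrm{op}}$ over the $8m$th roots of unity. Each of these seminorms has Lipschitz constant at most one, and mean at most $C\sqrt r$ at $\Xi$. The claim follows from (c). □

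LEMMA 5. *Let $t$, $m$ and $Y$ be as in Section 2, and put $Z=Y-E_m\gamma$. For every linear contraction $\mathcal L$ of $\mathcal A_m$, every seminorm $\Psi$ on $\mathcal A_m$, and $2\le p\le2\log t$,*

$$\|\Psi(\mathcal LZ)\|_p\le C\kappa t^{-1/2}\,\|\Psi(\Xi)\|_p.$$

PROOF. We use Gaussian decoupling. Define the array $q(x',x'')\in\mathcal A_m$ by

$$q(x',x'')_j=\frac2t\sum_{s=1}^{t/2}x'_{s+j}(x''_s)^T.$$

Let $\bar x$ be an independent copy of $x$. Then $x'=(x+\bar x)/\sqrt2$ and $x''=(x-\bar x)/\sqrt2$ are independent copies of $x$, and

$$q(x,x)-q(\bar x,\bar x)=q(x',x'')+q(x'',x').$$

Jensen's inequality gives $\|\Psi(\mathcal LZ)\|_p\le2\|\Psi(\mathcal Lq(x',x''))\|_p$.

For a sequence $v$, set to zero outside $1,\ldots,t/2$, let

$$\zeta(v)^2=\sup\Big\{\sum_s\Big|\sum_jy_jv_{s-j}\Big|^2:\ y\in\mathcal A_m,\ \|y\|\le1\Big\}.$$

Given $x''$, the array $q(x',x'')$ is centered Gaussian with covariance at most $4\kappa t^{-2}\zeta(x'')^2I$. The same bound holds for its image under $\mathcal L$. By (a), it suffices to show that $\|\zeta(x'')\|_p\le C\sqrt{\kappa t}$. Since $\zeta$ is a seminorm, (a) reduces this to $\|\zeta(v)\|_p\le C\sqrt t$ for standard white noise $v$.

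Cut $v$ into $\lceil t/(2m)\rceil$ consecutive pieces of length at most $m$. Let $\Phi(z)$ be the matrix whose columns are the generating polynomials of the pieces, each shifted to start at degree zero. Any index belongs to the supports of at most two of the convolutions of $y$ with the pieces. Parseval's identity therefore gives

$$\zeta(v)^2\le2\sup_{|z|=1}\|\Phi(z)\|_{\mathrm{op}}^2.$$

For fixed $z$, the entries of $\Phi(z)$ are independent, with variance at most $m$. Its operator norm is a $\sqrt m$-Lipschitz function of $v$. Facts (a)–(d) give

$$\|\zeta(v)\|_p^2\le C\{t+m(r+p+\log8m)\}\le Ct,$$

by the choice of $m$. □

## APPENDIX C

Fix any array $u$ of order at most $d$, and write $\epsilon=\|\gamma-u\|$. It suffices to prove Theorems 1 and 3 with $\epsilon$ in place of $e_d$.

We first record a tail estimate. Let $H_i$ be the block Hankel matrix $(\gamma_{j+l-1})$, with $1\le j\le i$ and $l\ge1$. It is a cross-covariance of the process, so its operator norm is at most $\kappa$. The same matrix formed from $u$ has rank at most $d$, and differs from $H_i$ by at most $\sqrt i\,\epsilon$ in Hilbert–Schmidt norm. Treating the $d$ largest singular values separately gives

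$$\|H_i\|^2=\sum_{j\ge1}\min(j,i)\,\|\gamma_j\|^2\le d\kappa^2+i\epsilon^2. \tag{C.1}$$

By linear interpolation, the inequality on the right holds for all real $i\ge0$.

PROOF OF THEOREM 3. Consider one revision time $t$. Put $Z=Y-E_m\gamma$ and $w=E_m\gamma-u$. If $m=0$, then $Z=0$ and the noise bounds below are trivial.

Apply Lemmas 4 and 5 with $p=2\log t$, taking $\mathcal L=B^*$ and then $\mathcal L=B^*R$. Both $\|B^*Z\|_{\mathrm c}$ and $\|B^*RZ\|_{\mathrm c}$ have $L^p$ norm at most $C\kappa\sqrt{r\log t/t}$. For a large enough absolute constant $C_0$, Markov's inequality shows that (A.5) holds with $\lambda=\lambda_t$, except on an event of probability at most $2t^{-2}$.

The projections $\Pi$ and $\tilde\Pi$ have rank at most $d$, so $E\|\Pi\Xi\|^2$ and $E\|\tilde\Pi\tilde\Xi\|^2$ are at most $dr$. Lemma 5 with $p=2$ gives

$$EA\le12\epsilon^2+12\|\gamma-E_m\gamma\|^2+C\kappa^2dr/t.$$

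By (C.1), $\tau\le4\epsilon^2+2d\kappa^2/t$. Also, each entry of $Y_0$ is unbiased and has variance at most $4\kappa^2/t$.

Clipping eigenvalues is the Hilbert–Schmidt projection on the convex set of symmetric matrices between $I$ and $\kappa I$. This set contains $T_t$. Therefore

$$\|\hat T_t-T_t\|^2\le t\|Y_0-\gamma_0\|^2+2t\|\hat\gamma-\gamma\|^2,$$

and in all cases $\|\hat T_t-T_t\|^2\le tr\kappa^2$. Use the first bound and Lemma 3 when (A.5) holds, and the second bound otherwise. This gives

$$E\|\hat T_t-T_t\|^2\le C\big\{\kappa^2r(\log t)\beta(\lambda_t)+\kappa^2k+t\epsilon^2+t\|\gamma-E_m\gamma\|^2\big\}. \tag{C.2}$$

Now sum over the revision times $t<n$. By (A.1), the first term contributes at most $C\kappa^2dr\log n$. The next two contribute at most $C\kappa^2k\log n$ and $Cn\epsilon^2$.

In the last term, $\gamma_j$ occurs at time $t$ only if $j>m$, which implies $t<2jr\log n$. The sum of these times is at most $2\min(2jr\log n,\,n)$. Applying (C.1) with $i=n/(2r\log n)$, we get

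$$\sum_tt\|\gamma-E_m\gamma\|^2\le4r\log n\sum_j\min(j,i)\|\gamma_j\|^2\le4\kappa^2dr\log n+2n\epsilon^2.$$

This proves (4.1). □

PROOF OF THEOREM 1. For matrices $T',T''\ge I$, the sum of the two divergences between $N(0,T')$ and $N(0,T'')$ is

$$\tfrac12\operatorname{tr}\big\{T'^{-1}(T'-T'')T''^{-1}(T'-T'')\big\}\le\tfrac12\|T'-T''\|^2. \tag{C.3}$$

Given the infinite past up to a revision time $t$, the next block has a law $N(\mu,T_t-\Delta)$, where $\Delta=E\mu\mu^T$. By (2.1), the covariance operator of the past is at least $I$, and $T_t-\Delta\ge I$. Hence $0\le\Delta\le\kappa I$, and by (C.1),

$$E|\mu|^2=\operatorname{tr}\Delta\le\|H_t\|^2\le d\kappa^2+t\epsilon^2.$$

The matrix $\hat T_t$ is a function of the past. By (C.3), the expected divergence of the conditional law from $N(0,\hat T_t)$ is at most

$$\tfrac12E|\mu|^2+E\|\hat T_t-T_t\|^2+\|\Delta\|^2\le E\|\hat T_t-T_t\|^2+2\kappa(d\kappa^2+t\epsilon^2). \tag{C.4}$$

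The same argument bounds the divergence for the first four observations by $Cr\kappa^2$.

Let $\mu_s$ be the conditional mean of $x_s$ given the infinite past. Let $N(\hat x_s,\hat V_s)$ be its conditional law under $g$. Let $D_s$ be the expected divergence of $N(\mu_s,V)$ from $N(\hat x_s,\hat V_s)$. Then

$$E[-\log g(x^n)]-nh=\sum_{s=1}^nD_s.$$

By the chain rule, the sum of the $D_s$ over a complete block is the divergence bounded in (C.4). Since $D_s\ge0$, the same bound holds for an incomplete final block. Summing (C.4) and applying Theorem 3 proves (3.1).

Finally, $\hat V_s\le\kappa I$, so $E|\hat x_s-\mu_s|^2\le2\kappa D_s$. Since

$$E|x_s-\hat x_s|^2=\operatorname{tr}V+E|\hat x_s-\mu_s|^2,$$

(3.2) follows. □

PROOF OF THEOREM 2. If $n<2d$, the logarithm is negative for small $c$, and the claim follows from the nonnegativity of divergence. Assume therefore that $n\ge2d$.

Order the coordinates of $\mathcal H$ term by term. The first $d$ coordinates span an $S^*$-invariant subspace. Arrays with columns in this subspace have order at most $d$, vanish beyond lag $d$, and have $dr$ free entries. Let $\gamma$ be such an array, and let $\gamma_0-\frac32I$ be any symmetric matrix. There are $k$ free entries in all.

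Draw these entries independently and uniformly from $[-1/(4k),1/(4k)]$, and call the resulting vector $\theta$. Each entry changes $f(\omega)$ by at most twice its absolute value in operator norm. Hence $I\le f\le2I$.

The unbiased sample covariances estimate each component of $\theta$ with variance at most $C/n$. Since the normal law maximizes entropy for a given second moment, the mutual information between $\theta$ and $x^n$ is at least

$$k\log\frac1{2k}-\frac k2\log\frac{2\pi eC}{n}=\frac k2\log\frac{cn}{k^2}.$$

For every $g$, the average over $\theta$ of the divergence of the law of $x^n$ from $g$ is at least this mutual information. Some $\theta$ attains at least the average, and the entropy of $x^n$ under that $\theta$ is at least $nh$. □

## REFERENCES

ADAMJAN, V. M., AROV, D. Z. and KREIN, M. G. (1971). Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR-Sb.* **15** 31–73.

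ANAVA, O., HAZAN, E., MANNOR, S. and SHAMIR, O. (2013). Online learning for time series prediction. arXiv:1302.6927.

BARRON, A. R. and COVER, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37** 1034–1054.

BERK, K. N. (1974). Consistent autoregressive spectral estimates. *Ann. Statist.* **2** 489–502.

CARLESON, L. (1962). Interpolations by bounded analytic functions and the corona problem. *Ann. of Math.* **76** 547–559.

DE BRANGES, L. and ROVNYAK, J. (1966). *Square Summable Power Series.* Holt, Rinehart and Winston, New York.

DEWILDE, P. and VAN DER VEEN, A.-J. (1998). *Time-Varying Systems and Computations.* Kluwer, Boston.

FAZEL, M., HINDI, H. and BOYD, S. (2001). A rank minimization heuristic with application to minimum order system approximation. In *Proc. American Control Conference* 4734–4739.

GERENCSÉR, L. (1994). On Rissanen's predictive stochastic complexity for stationary ARMA processes. *J. Statist. Plann. Inference* **41** 303–325.

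GRÖTSCHEL, M., LOVÁSZ, L. and SCHRIJVER, A. (1988). *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin.

HARCHAOUI, Z., JUDITSKY, A., NEMIROVSKI, A. and OSTROVSKY, D. (2015). Adaptive recovery of signals by convex optimization. In *Proc. 28th Conference on Learning Theory.*

LAI, T. L. and YING, Z. (1991). Recursive identification and adaptive prediction in linear stochastic systems. *SIAM J. Control Optim.* **29** 1061–1090.

LAX, P. D. (1959). Translation invariant spaces. *Acta Math.* **101** 163–178.

MARSDEN, A. and HAZAN, E. (2026). The power of second order methods for sequence preconditioning. arXiv:2605.08390.

OSTROVSKII, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. Preprint.

QIAN, J. and ZHENG, Y. (2025). Model-free online learning for the Kalman filter: forgetting factor and logarithmic regret. arXiv:2505.08982.

RASHIDINEJAD, P., JIAO, J. and RUSSELL, S. (2020). SLIP: learning to predict in unknown dynamical systems with long-term memory. arXiv:2010.05899.

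RISSANEN, J. (1986). Stochastic complexity and modeling. *Ann. Statist.* **14** 1080–1100.

TSIAMIS, A. and PAPPAS, G. J. (2023). Online learning of the Kalman filter with logarithmic regret. *IEEE Trans. Automat. Control* **68** 2774–2789.

VERSHYNIN, R. (2018). *High-Dimensional Probability.* Cambridge Univ. Press.
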